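\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{example}{Example}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{Priority lanes for users with different values of time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Skopalik and Uetz showed that, for identical users and linear latencies, voluntary priority fees make selfish routing optimal, just as mandatory tolls do. We ask whether this remains true when there are finitely many types of users with different values of time. For tolls it does, in every network. For priority fees the answer depends on the topology. In an acyclic two-terminal network, fees that turn an optimal flow into an equilibrium exist for all latencies and all populations if and only if the network is series-parallel. With linear latencies, these fees can be chosen so that every equilibrium is optimal. With many commodities and widely spread values of time, priority lanes give no worst-case improvement at all: for every class of latency functions containing the constants, the best equilibrium under the best edge-specific fees can come arbitrarily close to the price of anarchy without pricing, which is $4/3$ in the linear case. If latencies are linear and all commodities have the same mix of types, some fees admit an equilibrium within a factor $13/10$ of the optimum. For polynomials of degree $d$, a single commodity can already force a ratio of $\Omega(d/\log^2 d)$.
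\end{abstract}

\section{Introduction}

An express lane is sold on the premise that time is worth more to some travellers than to others. Those in a hurry pay and go first, while the others wait a little longer and travel for free. Since nobody is forced to pay, such a scheme is an attractive substitute for a congestion charge. This paper studies how good a substitute it is.

Without any pricing, selfish routing is inefficient. The worst ratio between the total latency of an equilibrium and that of an optimal flow, the price of anarchy (PoA), is $4/3$ for linear latencies \cite{RT02} and $\Theta(d/\log d)$ for polynomials of degree at most $d$ with nonnegative coefficients \cite{Rou03}. Li, Skopalik and Uetz \cite{LSU26} recently proposed a model in which each edge has a free lane and a priority lane, and the users of the priority lane are served first. For linear latencies they proved that fees equal to the marginal externalities give a PoA of $1$, whereas one uniform fee cannot improve on $4/3$. Routing with priorities had been considered before by Farzad, Olver and Vetta \cite{FOV08}, and Hassin \cite{Has95} showed that bidding for priority can regulate a single queue.

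All users in \cite{LSU26} have the same value of time, and the optimality proof depends on this. In the equilibrium constructed there, everybody buys priority, and everybody is exactly indifferent about doing so. A user who cared slightly more about money would take the free lane.

For mandatory tolls, heterogeneity is known to be harmless. Cole, Dodis and Roughgarden \cite{CDR03} proved that optimal tolls exist for a single commodity. Fleischer, Jain and Mahdian \cite{FJM04}, Karakostas and Kolliopoulos \cite{KK04}, and Yang and Huang \cite{YH04} obtained them in all multicommodity networks from linear programming duality. Fleischer \cite{Fle05} showed that in series-parallel networks the paths used under optimal tolls do not depend on the distribution of values of time. The known negative results closest to ours restrict the operator. Optimal tolls that respect given bounds are NP-hard to compute \cite{HOS08,JKS14}, and tolling rules that ignore the network are either trivial or harmful on some instance \cite{BM19}. Our operator knows the whole instance and may set any fee on any edge. The only constraint is that users may decline to pay.

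This leads to two questions which, to our knowledge, have not been studied. In which networks can priority lanes replace tolls for heterogeneous users? And how much is lost where they cannot?

\bigskip
\noindent\textbf{Main Contributions}
\medskip

Throughout, there are finitely many user types, fees are the same for all users, and the objective is total latency.

\begin{itemize}
\item For one commodity in a series-parallel network, there are fees under which an optimal flow is an equilibrium. This holds for every population and all continuous nondecreasing marginal latencies. For linear latencies, every equilibrium under these fees is optimal (Theorem~\ref{thm:sp}). In every other acyclic two-terminal network, and for every population with at least two types, there are linear latencies for which no fees make an optimal flow an equilibrium (Theorem~\ref{thm:converse}).

\item We determine the worst case over multicommodity instances exactly, for every latency class that contains the constants. The best equilibrium under the best fees has the same worst-case ratio as routing without prices (Theorem~\ref{thm:tight}). In particular, the bound of $4/3$, proved in \cite{LSU26} for a uniform fee, holds against all edge-specific fees once users are heterogeneous. The instances have one sink and paths of at most two edges, but many types with widely spread values of time.

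\item For linear latencies, this worst case requires the mix of types to vary between commodities. If it does not, some fees admit an equilibrium within a factor $13/10$ of the optimum, and if all slopes are positive the bound holds for every equilibrium under these fees (Theorem~\ref{thm:common}). For polynomials of degree $d$, a single commodity with $d$ types can force a ratio of $\Omega(d/\log^2 d)$ under all fees (Theorem~\ref{thm:ladder}).
\end{itemize}

\section{Priority lanes with heterogeneous users}

We use the model of \cite{LSU26} and add user types as in \cite{CDR03}. Let $G$ be a directed graph with edge set $E$, where parallel edges are allowed. Commodity $i$ sends a demand $r_i>0$ from $s_i$ to $t_i$. There are $n$ \emph{types} with price sensitivities $0<\theta_1<\dots<\theta_n$, so that $1/\theta_j$ is the value of time of type $j$. We call a type \emph{richer} if its sensitivity is smaller. Type $j$ makes up a share $\pi_{ij}\ge0$ of commodity $i$. When the shares do not depend on $i$, we write $\pi_j$ and assume $\pi_j>0$.

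Each edge $e$ has a continuous, nonnegative and nondecreasing \emph{marginal latency} $\hat\ell_e$. One may think of $\hat\ell_e(z)$ as the delay of the user served in position $z$. The \emph{latency function} of $e$ is the average
\[
\ell_e(x)=\frac1x\int_0^x\hat\ell_e(z)\,dz,\qquad \ell_e(0)=\hat\ell_e(0).
\]
All latency functions in this paper are of this form, and hence continuous and nondecreasing. A feasible flow with edge loads $x$ has total latency
\[
C(x)=\sum_{e\in E}x_e\ell_e(x_e),
\]
and $C^*$ denotes the minimum. The function $C$ is convex with partial derivatives $\hat\ell_e(x_e)$. A flow is therefore optimal if and only if it uses only shortest paths with respect to the lengths $\hat\ell_e(x_e)$.

Each edge has a priority lane with a fee $\omega_e\ge0$ and a free regular lane. If they carry loads $v_e$ and $w_e$, with $x_e=v_e+w_e$, their latencies are
\[
V_e=\ell_e(v_e)\qquad\text{and}\qquad R_e=\frac1{w_e}\int_{v_e}^{x_e}\hat\ell_e(z)\,dz,
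\]
where $R_e=\hat\ell_e(x_e)$ if $w_e=0$. Both are continuous in $(v_e,w_e)$. A user of type $j$ perceives the cost $V_e+\theta_j\omega_e$ in the priority lane and $R_e$ in the regular lane. An \emph{extended path} $(P,S)$ is a path $P$ together with the set $S\subseteq P$ of edges on which priority is bought. Its perceived cost is the sum over its lanes. An \emph{extended flow} distributes each type of each commodity over extended paths.

\begin{definition}
An extended flow is an \emph{equilibrium} for the fees $\omega$ if each type of each commodity uses only extended paths of minimum perceived cost. It is \emph{optimal} if its loads $x$ satisfy $C(x)=C^*$.
\end{definition}

By a \emph{user} we always mean a user of an extended path that carries positive flow of her type. For a vector $c\in\mathbb R^E$ and a set $S$ of edges we write $c(S)=\sum_{e\in S}c_e$.

\begin{example}
Let $\ell_e(x)=a_ex+b_e$ with $a_e,b_e\ge0$. We call such latencies \emph{linear}. (Our $a_e$ is half of the one in \cite{LSU26}.) Then
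\begin{equation}\label{eq:lin}
V_e=a_ev_e+b_e,\qquad R_e=a_e(2v_e+w_e)+b_e=V_e+a_ex_e .
\end{equation}
Priority saves $a_ex_e$ units of time, however many users buy it. So type $j$ buys it if $\theta_j\omega_e<a_ex_e$ and declines if $\theta_j\omega_e>a_ex_e$. A positive fee leaves at most one type indifferent.
\end{example}

The following facts are immediate from the definitions.

\begin{observation}\label{obs}
On every edge, $V_e\le\ell_e(x_e)\le R_e\le\hat\ell_e(x_e)$ and $v_eV_e+w_eR_e=x_e\ell_e(x_e)$. In particular, $C(x)$ is the total time that users spend in their lanes, and the cheapest lane of an edge with constant latency $b$ costs exactly $b$ for every type.
\end{observation}

\subsection{Existence and uniqueness}

Every nonatomic game with finitely many populations, finitely many strategies and continuous costs has an equilibrium. This is a standard consequence of Kakutani's theorem, see \cite{Sch73} or the proof of \cite[Theorem~1]{LSU26}. So equilibria exist for all fees. For linear latencies, the usual variational argument gives a partial uniqueness statement.

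\begin{lemma}\label{lem:unique}
If latencies are linear, any two equilibria for the same fees have the same load on every edge with $a_e>0$.
\end{lemma}

\begin{proof}
At the lane costs of either equilibrium, the total perceived cost of its own extended flow is at most that of the other one. Add these two inequalities. The fee terms cancel. Writing $\Delta$ for the difference between the two equilibria, we get from \eqref{eq:lin}
\[
0\ge\sum_e(\Delta V_e\,\Delta v_e+\Delta R_e\,\Delta w_e)=\sum_e a_e(\Delta v_e+\Delta w_e)^2 .\qedhere
\]
\end{proof}

\section{Optimal fees exist exactly in series-parallel networks}

In this section there is one commodity, with source $s$, sink $t$ and demand $r$. The network is \emph{two-terminal}, meaning that every edge lies on an $s$-$t$ path. It is \emph{series-parallel} if it can be built from single edges by series and parallel compositions.

The plan is to put an optimal flow entirely into the priority lanes and to give the paths on which priority saves the most time to the richest users. This sorted assignment is the one that arises for tolls in \cite{Fle05}, and the induction below is in the spirit of the greedy algorithm of Bein, Brucker and Tamir \cite{BBT85}. The additional difficulty is that a user may pay on only a part of her path. The minimum in \eqref{eq:sorted} accounts for this.

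A \emph{decomposition} of a flow $y$ of value $r$ is a map $u\mapsto P(u)$ from $[0,r)$ to the $s$-$t$ paths, constant on each of finitely many intervals, such that $\{u:e\in P(u)\}$ has measure $y_e$ for each $e$.

\begin{lemma}\label{lem:sorted}
Let $y$ be a flow of value $r\ge0$ in a series-parallel network, and let $\sigma\in\mathbb R^E_{\ge0}$. There is a decomposition of $y$ for which $h(u):=\sigma(P(u))$ is nonincreasing and, with $h(u):=0$ for $u\ge r$, every $s$-$t$ flow $z$ of any value $\alpha\ge0$ satisfies
\begin{equation}\label{eq:sorted}
\sum_e\sigma_e\min\{z_e,y_e\}\le\int_0^\alpha h(u)\,du .
\end{equation}
\end{lemma}

\begin{proof}
For a single edge both sides equal $\sigma_e\min\{\alpha,r\}$. Otherwise the network is composed of two parts, and induction gives decompositions $P_1,P_2$ with functions $h_1,h_2$.

In a series composition, let $P(u)$ be $P_1(u)$ followed by $P_2(u)$. Then $h=h_1+h_2$ is nonincreasing. The flow $z$ has value $\alpha$ in both parts, and adding the two inequalities gives \eqref{eq:sorted}.

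In a parallel composition, arrange the intervals of $P_1$ and $P_2$ together in nonincreasing order of $\sigma$-length. Let $z$ have the values $\alpha_1$ and $\alpha_2$ in the two parts. By induction, the left side of \eqref{eq:sorted} is at most $\int_0^{\alpha_1}h_1+\int_0^{\alpha_2}h_2$. This sum is the integral of $h$ over a set of measure at most $\alpha_1+\alpha_2=\alpha$. Since $h$ is nonnegative and nonincreasing, it is at most $\int_0^\alpha h$.
\end{proof}

\begin{theorem}\label{thm:sp}
Consider one commodity in a series-parallel network, with arbitrary latency functions and types. There are fees $\omega$ such that
\begin{itemize}
\item[(a)] some equilibrium for $\omega$ is optimal, and
\item[(b)] if latencies are linear, every equilibrium for $\omega$ is optimal.
\end{itemize}
\end{theorem}

\begin{proof}
Let $y$ be an optimal flow. Put $m_e=\hat\ell_e(y_e)$ and $\sigma_e=m_e-\ell_e(y_e)\ge0$, and let $M$ be the minimum of $m(P)$ over all $s$-$t$ paths. Take the decomposition from Lemma~\ref{lem:sorted}. By optimality of $y$, all its paths have $m$-length $M$.

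(a) If $v=y$ and $w=0$, then $R_e=m_e$ and $V_e=m_e-\sigma_e$. The extended path $(P,S)$ then has latency $T(P,S):=m(P)-\sigma(S)$. As in \cite{FJM04,KK04,YH04}, we obtain the fees as dual variables. Consider the linear program
\begin{align*}
\min\quad&\sum_j\frac1{\theta_j}\sum_{(P,S)}T(P,S)\,g^j_{P,S}\\
\text{s.t.}\quad&\sum_{(P,S)}g^j_{P,S}=\pi_jr\quad\text{for all }j,\\
&\sum_j\sum_{(P,S):\,e\in S}g^j_{P,S}\le y_e\quad\text{for all }e,\qquad g\ge0 .
\end{align*}
Only the priority lanes have capacities here, because only they can be priced. We must show that some optimal solution nevertheless leaves the regular lanes empty.

Let $\alpha_j=(\pi_1+\dots+\pi_j)r$ and $\alpha_0=0$. Let $g^*$ send type $j$ along the paths $P(u)$ with $u\in[\alpha_{j-1},\alpha_j)$, with priority on every edge. Then $g^*$ is feasible and has $v=y$ and $w=0$.

For any feasible $g$, let $T_j(g)=\sum_{j'\le j}\sum_{(P,S)}T(P,S)\,g^{j'}_{P,S}$. The types $1,\dots,j$ together form a flow $z$ of value $\alpha_j$, and their priority load on $e$ is at most $\min\{z_e,y_e\}$. Lemma~\ref{lem:sorted} gives
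\[
T_j(g)\ge M\alpha_j-\sum_e\sigma_e\min\{z_e,y_e\}\ge M\alpha_j-\int_0^{\alpha_j}h(u)\,du=T_j(g^*).
\]
With $1/\theta_{n+1}:=0$, the objective equals $\sum_j(1/\theta_j-1/\theta_{j+1})\,T_j(g)$, and all these coefficients are positive. Hence $g^*$ is an optimal solution.

By duality there are $\omega_e\ge0$ and $\lambda_j\in\mathbb R$ such that
\[
T(P,S)+\theta_j\,\omega(S)\ge\theta_j\lambda_j\qquad\text{for all }j\text{ and }(P,S),
\]
with equality whenever $g^*$ sends type $j$ along $(P,S)$. The left side is the cost that type $j$ perceives on $(P,S)$ under $g^*$. Thus $g^*$ is an equilibrium for $\omega$, and its loads are $y$.

(b) Let $x$ be the loads of any equilibrium for $\omega$. By Lemma~\ref{lem:unique}, $x_e=y_e$ whenever $a_e>0$. So $\hat\ell_e(x_e)=m_e$ on all edges, and it suffices to show that every used path $P$ has $m(P)=M$.

Suppose that $m(P)>M$. For a subnetwork $H$ in the series-parallel construction, let $M(H)$ be the $m$-distance between its terminals. A path that chooses a part of minimum distance in every parallel composition it meets is shortest, by induction. So there is a parallel composition of parts $H$ and $H'$ such that $P$ traverses $H$ and $M(H)>M(H')$.

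No shortest path uses an edge of $H$. Hence $y_e=0$ and $m_e=\hat\ell_e(0)$ on $H$, and every way of crossing $H$ has perceived cost at least $M(H)$. On the other hand, $R_e\le\hat\ell_e(x_e)=m_e$, so $H'$ can be crossed in regular lanes at cost at most $M(H')$. The users of $P$ would switch, a contradiction.
\end{proof}

Part (b) can fail for nonlinear latencies, even with a single type of sensitivity $1$. Take two parallel edges with latencies $x^2$ and $1$, and demand $3/4$. The optimum puts $1/\sqrt3$ on the first edge. For this to be an equilibrium, the regular lane there must cost at least $1$, so all of this flow buys priority, and the fee must be $2/3$. But under that fee there is also an equilibrium in which everybody uses the regular lane of the first edge, at cost $9/16<2/3$.

Outside the series-parallel class, any amount of heterogeneity can destroy exact optimality.

\begin{theorem}\label{thm:converse}
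Let $G$ be an acyclic two-terminal network that is not series-parallel. For every demand and every population with at least two types, there are linear latencies such that no fees admit an optimal equilibrium.
\end{theorem}

\begin{proof}
An acyclic two-terminal network that is not series-parallel contains a subdivision of the Wheatstone graph \cite{Duf65,VTL82}. This is the graph with the edges $(s',p)$, $(s',q)$, $(p,q)$, $(p,t')$ and $(q,t')$. Add to the subdivision a path from $s$ to $s'$ and a path from $t'$ to $t$. By acyclicity, these paths are disjoint and meet the subdivision only in $s'$ and $t'$. The resulting subgraph has exactly three $s$-$t$ paths.

By scaling the slopes we may assume $r=1$. Since $\max_j\pi_j<1$, we can choose $c\in(1/2,1)$ with
\[
2(1-c)>\max_j\pi_j .
\]
Give the latency $x/(2c)$ to one edge $e_1$ of the segment from $s'$ to $p$ and to one edge $e_2$ of the segment from $q$ to $t'$. Give the constant latency $1$ to one edge in each of the segments from $p$ to $t'$ and from $s'$ to $q$. The other edges of the subgraph get latency $0$, and all edges outside it get latency $3$.

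Let $Q_1$ be the path of the subgraph that contains $e_1$ but not $e_2$, and define $Q_2$ symmetrically. Send $1-c$ along each of them and $2c-1$ along the third path. Then $e_1$ and $e_2$ have load $c$ and marginal latency $1$. The three paths have marginal latency $2$ and all others at least $3$, so this flow is optimal. By strict convexity, every optimal flow has load $c$ on $e_1$ and $e_2$. It therefore uses only the three paths and coincides with this flow.

Suppose that an equilibrium has this total flow. Take a user of $Q_1$ with sensitivity $\theta$ and a user of $Q_2$ with sensitivity $\theta'$. The first user could replace her segment of latency $1$ by $e_2$ and edges of latency $0$. So both lanes of $e_2$ cost her at least $1$. For the regular lane this says $(v_{e_2}+c)/(2c)\ge1$, and hence $v_{e_2}=c$. For the priority lane it then says $\theta\omega_{e_2}\ge1/2$.

Since $v_{e_2}=c$, the second user buys priority on $e_2$, which saves her $1/2$. Thus $\theta'\omega_{e_2}\le1/2$, and it follows that $\theta'\le\theta$. The same argument for $e_1$ gives $\theta\le\theta'$. So all users of $Q_1$ and $Q_2$ have the same type. Their mass is $2(1-c)$, which contradicts the choice of $c$.
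\end{proof}

\begin{corollary}
Fix a population with at least two types. An acyclic two-terminal network has, for every choice of latency functions, fees with an optimal equilibrium if and only if it is series-parallel.
\end{corollary}

\section{The effects of heterogeneity in general networks}

We now quantify the loss. Our lower bounds hold for every fee vector and every equilibrium, so they do not depend on how an equilibrium is selected.

\subsection{No improvement in the worst case}

The \emph{Pigou bound} of a class $\mathcal L$ of latency functions is
\[
\rho(\mathcal L)=\sup\left\{\frac{c\,\ell(c)}{y\,\ell(y)+(c-y)\,\ell(c)}\;:\;\ell\in\mathcal L,\ 0\le y<c,\ \ell(c)>0\right\}.
\]
If $\mathcal L$ contains all constants, $\rho(\mathcal L)$ is the worst-case PoA of routing without prices and with latencies in $\mathcal L$ \cite{Rou03,CSS04}.

\begin{theorem}\label{thm:tight}
Let $\mathcal L$ be a class of latency functions that contains all nonnegative constants.
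\begin{itemize}
\item[(a)] In every instance with latencies in $\mathcal L$, every equilibrium for $\omega=0$ is within a factor $\rho(\mathcal L)$ of the optimum.
\item[(b)] For every $\rho<\rho(\mathcal L)$ there is an instance with latencies in $\mathcal L$ in which every equilibrium, for every fee vector, has total latency greater than $\rho\,C^*$. All its commodities have the same sink, and all its paths have at most two edges.
\end{itemize}
\end{theorem}

The idea for (b) is as follows. Whenever a lane offers a real saving of time, it also attracts richer users, for whom it is a slightly longer detour. A fee cannot deter them, and the detour cannot be priced because it is not congested. We arrange the users so that any group that saves time implies a larger group that saves almost as much. Since the population is bounded, hardly anybody saves much.

\begin{proof}
(a) Without fees, the cheapest lane of $e$ costs $V_e$ for every type. If $w_e=0$, then $V_e=\ell_e(x_e)$. If $w_e>0$, then $R_e\le V_e$ in equilibrium, and Observation~\ref{obs} again gives $V_e=\ell_e(x_e)$. So the total flow is an equilibrium of the game without prices, and the cited bound applies.

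(b) Choose $\ell$, $y$ and $c$ whose ratio in the Pigou bound exceeds $\rho$. By a change of the units of flow and time, we may assume $c=1$ and $\ell(1)=1$. Choose $\delta\in(0,1/2)$, and then by continuity $\kappa\in(0,1)$, such that
\begin{equation}\label{eq:delta}
\frac{1-2\delta}{1-y(1-\ell(y))}>\rho\qquad\text{and}\qquad\ell(\kappa)>1-\delta .
\end{equation}

\emph{The instance.} Let $K>1/\delta$ be an integer and $D=K^2$. We use as an index set the complete $K$-ary tree of depth $D$. The children of each inner node are numbered $0,\dots,K-1$, and the leaves are numbered $0,\dots,K^D-1$ in lexicographic order. Let $|u|$ be the number of leaves in the subtree of node $u$. Each leaf $z$ has $D$ inner nodes as ancestors. For such an ancestor $u$, let $i(z,u)$ be the number of the child of $u$ whose subtree contains $z$.

The network has a sink $t$, a source $s_z$ for every leaf $z$, and a vertex for every inner node $u$. Its edges are the following.
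\begin{enumerate}
\item For each inner node $u$, there are $|u|$ parallel edges from $u$ to $t$ with latency $\ell$. We call them \emph{links}.
\item For each leaf $z$, there is a direct edge from $s_z$ to $t$ with constant latency $1$.
\item For each leaf $z$ and each of its ancestors $u$, there is an access edge from $s_z$ to $u$ with constant latency $i(z,u)/K$.
\end{enumerate}
Commodity $z$ sends a demand of $D$ from $s_z$ to $t$, and all its users have sensitivity $K^{-z}$. The total demand is $N=DK^D$.

\emph{The optimum.} Let $Z(z)$ be the number of ancestors $u$ with $i(z,u)=0$. Commodity $z$ picks $\min\{Z(z),K\}$ of them and sends $Ky$ to each, which is at most $D$ in total. It sends the rest along its direct edge. Node $u$ receives flow from at most $|u|/K$ leaves, and hence at most $|u|\,y$ units. We spread them evenly over its links, so that this flow has latency at most $\ell(y)\le1$.

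For a uniformly random leaf, $Z$ is binomial with mean $K$ and variance at most $K$. So $\mathbb E\min\{Z,K\}\ge K-\mathbb E|Z-K|\ge K-\sqrt K$, and the links carry at least a fraction $(1-K^{-1/2})y$ of the demand. This shows
\begin{equation}\label{eq:opt}
C^*\le N\left(1-(1-K^{-1/2})\,y\,(1-\ell(y))\right).
\end{equation}

\emph{The equilibria.} Fix any fees and any equilibrium. Because of the direct edges, every user perceives a cost of at most $1$. Define her \emph{gain} as $1$ minus the latency she experiences, and let $\Gamma(\gamma)$ be the mass of users with gain at least $\gamma$. We claim that
\begin{equation}\label{eq:rec}
\Gamma(\gamma)\le\kappa\left(1+\frac1K\right)\Gamma\!\left(\gamma-\frac2K\right)\qquad\text{for all }\gamma\ge\delta .
\end{equation}

Fix $\gamma\ge\delta$. Every user with gain at least $\gamma$ travels on a link, in a lane of latency at most $1-\delta$. Consider a link $e$ that carries such users. If one of them is in the regular lane, then $\ell(x_e)\le R_e\le1-\delta$, and so $x_e<\kappa$. Otherwise they are all in the priority lane, and $\ell(v_e)\le1-\delta$ gives $v_e<\kappa$. In both cases their mass on $e$ is less than $\kappa$. Call an inner node \emph{fast} if a user with gain at least $\gamma$ passes through it. We have shown
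\begin{equation}\label{eq:fast}
\Gamma(\gamma)\le\kappa\sum_{u\text{ fast}}|u| .
\end{equation}

Let $A$ be the set of leaves whose users perceive a cost of at most $1-\gamma+2/K$. All these users gain at least $\gamma-2/K$, so
\begin{equation}\label{eq:A}
D\,|A|\le\Gamma(\gamma-2/K).
\end{equation}
Call a node of the tree \emph{full} if all leaves of its subtree belong to $A$.

Every fast node $u$ has a full child. To see this, take a user of some commodity $z$ who passes through $u$ with gain at least $\gamma$, and let $i=i(z,u)$. Let $\lambda$ be the latency of the lane she uses on her link, and let $\varphi$ be its fee, with $\varphi=0$ for a regular lane. Then
\[
i/K+\lambda\le1-\gamma\qquad\text{and}\qquad K^{-z}\varphi\le1 .
\]
Since $\gamma>1/K$, we have $i<K-1$, so $u$ has a child numbered $i+1$. Every leaf $z'$ in the subtree of this child satisfies $z'\ge z+1$. Its users can take the regular lane of their access edge to $u$, followed by the same lane of the same link. This costs them
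\[
\frac{i+1}K+\lambda+K^{-z'}\varphi\le1-\gamma+\frac2K .
\]
So $z'\in A$, and the child is full.

Now we bound the sum in \eqref{eq:fast}. Each leaf has $D$ ancestors, so the fast nodes that are full contribute at most $D|A|$. For each fast node $u$ that is not full, select a full child $u'$. The selected nodes are distinct, and none of them has a full proper ancestor. Their subtrees therefore have disjoint sets of leaves, all contained in $A$. Since $|u|=K|u'|$, these fast nodes contribute at most $K|A|$. The sum is thus at most $(D+K)|A|=(1+1/K)D|A|$. Together with \eqref{eq:fast} and \eqref{eq:A}, this proves \eqref{eq:rec}.

Starting from $\gamma=2\delta$, we can apply \eqref{eq:rec} at least $\lfloor\delta K/2\rfloor$ times. This gives
\[
\Gamma(2\delta)\le\varepsilon_KN,\qquad\text{where}\quad\varepsilon_K=\bigl(\kappa(1+1/K)\bigr)^{\lfloor\delta K/2\rfloor}.
\]
All other users have latency greater than $1-2\delta$, so $C(x)\ge(1-2\delta)(1-\varepsilon_K)N$. The number $\varepsilon_K$ depends neither on the fees nor on the equilibrium, and it tends to $0$ as $K\to\infty$. By \eqref{eq:delta} and \eqref{eq:opt}, we get $C(x)>\rho\,C^*$ for large $K$.
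\end{proof}

\begin{corollary}
For linear latencies and heterogeneous users, the worst-case PoA under optimally chosen edge-specific priority fees is exactly $4/3$.
\end{corollary}

By \cite{FJM04,KK04,YH04}, mandatory tolls do make the optimum of these instances an equilibrium. They escape the proof because they can also be collected on the constant edges, where priority is worth nothing.

\subsection{Commodities with the same mix of types}

In the construction above, the origin of a user determines her value of time. For linear latencies, some dependence of this kind is necessary to approach $4/3$.

\begin{theorem}\label{thm:common}
Suppose that latencies are linear and that the shares of the types are the same in all commodities. Then there are fees with an equilibrium of total latency at most $\frac{13}{10}C^*$. If $a_e>0$ for all $e$, every equilibrium for these fees satisfies this bound.
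\end{theorem}

\begin{proof}
We sell priority to the richest tenth of the users. Split one type into two if necessary, in the same proportion in every commodity. Then there is a threshold $\theta^*>0$ that divides the types into \emph{buyers}, with total share $1/10$ and $\theta_j\le\theta^*$, and \emph{non-buyers}, with total share $9/10$ and $\theta_j\ge\theta^*$.

For $\eta\in[0,1)$ consider the following auxiliary game. Non-buyers must use regular lanes and pay $R_e$ on edge $e$. Buyers of type $j$ must use priority lanes and pay
\[
(1-\tau_j)V_e+\tau_jR_e,\qquad\text{where }\tau_j=(1-\eta)\theta_j/\theta^* .
\]
These costs are continuous, so the game has an equilibrium.

Let $\eta>0$, take an equilibrium with lane loads $v$ and $w$, and let $y$ be an optimal flow. Since the shares are the same in all commodities, $p=10v$ and $q=\frac{10}9w$ are load vectors of feasible flows. So is $p^j$, the load vector of a buyer type $j$ divided by its share. The non-buyers use shortest paths with respect to $R$, and hence
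\[
\langle R,y-q\rangle\ge0\qquad\text{and}\qquad\langle R,q-p^j\rangle\le0 .
\]
The equilibrium condition for type $j$ gives $\langle(1-\tau_j)V+\tau_jR,\;q-p^j\rangle\ge0$. As $\tau_j<1$, it follows that $\langle V,q-p^j\rangle\ge0$. Since $p$ is a convex combination of the $p^j$,
\[
\langle V,q-p\rangle\ge0 .
\]
On each edge, dropping the index $e$ and substituting \eqref{eq:lin}, we have the identity
\begin{align*}
&\tfrac{13}{10}\,y\ell(y)-x\ell(x)-\tfrac{13}{10}R\,(y-q)-\tfrac25V(q-p)\\
&\qquad=a\left[\tfrac{13}{10}\left(y-v-\tfrac w2\right)^2+\tfrac{17}{10}v^2-\tfrac{77}{90}vw+\tfrac{43}{360}w^2\right]+3bv .
\end{align*}
The right side is nonnegative, because $(\frac{77}{90})^2=\frac{5929}{8100}<\frac{6579}{8100}=4\cdot\frac{17}{10}\cdot\frac{43}{360}$. Summing over the edges yields
\[
\tfrac{13}{10}C^*-C(x)\ge\tfrac{13}{10}\langle R,y-q\rangle+\tfrac25\langle V,q-p\rangle\ge0 .
\]

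Now let $\eta\to0$ and pass to a convergent subsequence of equilibria. By continuity, the limit is an equilibrium of the auxiliary game for $\eta=0$, and its loads $x$ satisfy $C(x)\le\frac{13}{10}C^*$. Set $\omega_e=a_ex_e/\theta^*$. By \eqref{eq:lin}, type $j$ then perceives the cost
\[
V_e+\frac{\theta_j}{\theta^*}(R_e-V_e)
\]
in the priority lane of $e$. For buyers, this is their auxiliary cost and is at most $R_e$. For non-buyers it is at least $R_e$. So on every edge the lane prescribed in the auxiliary game is a cheapest one, and the limit is an equilibrium for $\omega$. The last statement follows from Lemma~\ref{lem:unique}.
\end{proof}

For steep latency functions a common mix of types helps little. Even with one commodity, priority lanes improve the worst-case bound $\Theta(d/\log d)$ by at most a logarithmic factor.

\begin{theorem}\label{thm:ladder}
Let $d\ge5$ be an integer and $L=\lfloor d/\ln d\rfloor$. There is a single-commodity instance with $d$ types, whose latencies are constants or monomials of degree $d$, in which every equilibrium for every fee vector satisfies
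\[
\frac{C(x)}{C^*}\ge\frac{L(L-2)}{32d}=\Omega\!\left(\frac d{\log^2d}\right).
\]
\end{theorem}

\begin{proof}
The network is a ladder with upper vertices $s=u_0,\dots,u_{L-1}$ and lower vertices $u'_1,\dots,u'_L=t$. For $1\le i<L$ there is a rung $(u_i,u'_i)$ of latency $0$. For $1\le i\le L$, \emph{level} $i$ consists of
\begin{enumerate}
\item the upper edge $e=(u_{i-1},u_i)$ with $c_e=(L-i)/(L-1)$, if $i<L$;
\item the lower edge $e=(u'_{i-1},u'_i)$ with $c_e=(i-1)/(L-1)$, if $i>1$;
\item the \emph{bypass} $(u_{i-1},u'_i)$ with constant latency $1$.
\end{enumerate}
Upper and lower edges have the latency $\ell_e(x)=(x/c_e)^d$. In each level the numbers $c_e$ add up to $1$. Every $s$-$t$ path contains exactly one edge of each level and at most one bypass. The demand is $1$, and each of the $d$ types has share $1/d$. The sensitivities are $\theta_j=B^j$, where $B=2\max_e\hat\ell_e(1)\ge2$.

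To bound the optimum, send $1/L$ along the unique path through each bypass. Every upper or lower edge then has load $(1-1/L)c_e$, so
\[
C^*\le1+L(1-1/L)^d\le1+Le^{-d/L}\le2 .
\]

Now fix fees and an equilibrium, and let $o_i$ be the load of the bypass in level $i$. Call the level \emph{light} if $o_i\le1/d$ and \emph{heavy} otherwise. By Jensen's inequality, the total latency on the upper and lower edges of a light level is
\[
\sum_e c_e(x_e/c_e)^{d+1}\ge(1-o_i)^{d+1}\ge(1-1/d)^{d+1}\ge1/8 .
\]
If at least $L/2$ levels are light, then $C(x)\ge L/16\ge L(L-2)/(16d)$, as required. So suppose that there are $H>L/2$ heavy levels.

For a heavy level $i$, let $j_i$ be the richest type that uses its bypass. We claim that every user of a type $j>j_i$ experiences latency at least $1/2$ in level $i$. This is clear on the bypass. Let $e$ be the upper or the lower edge of the level. The bypass can be replaced by $e$ and a rung, so
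\[
R_e\ge1\qquad\text{and}\qquad V_e+\theta_{j_i}\omega_e\ge1 .
\]
If $V_e\ge1/2$, both lanes of $e$ have latency at least $1/2$. Otherwise $\theta_{j_i}\omega_e>1/2$, so $\theta_j\omega_e>B/2\ge R_e$ for all $j>j_i$, and these types do not use the priority lane of $e$. The claim follows.

Order the heavy levels so that $j_i$ is nonincreasing, and let $i$ be the level in position $k$. The bypasses of the first $k$ levels are used only by types $j\ge j_i$. No user takes two bypasses, so these types have mass greater than $k/d$. The types $j>j_i$ thus have mass greater than $(k-1)/d$. Summing the claim over the heavy levels gives
\[
C(x)\ge\sum_{k=1}^H\frac{k-1}{2d}=\frac{H(H-1)}{4d}\ge\frac{L(L-2)}{16d}.\qedhere
\]
\end{proof}

\section{Conclusion}

When users value time differently, the right to decline a fee matters. For a single commodity in a series-parallel network, priority lanes still support the optimum. In every other acyclic two-terminal network they can fail to do so, and over all multicommodity instances their worst case is that of routing without prices.

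Several quantitative questions remain open. We do not claim that the constant $13/10$ is tight, and for one commodity and degree $d$ a logarithmic gap remains. The instances in Theorems~\ref{thm:tight} and~\ref{thm:ladder} use many types with very different sensitivities, so it would be useful to know the exact worst case for two types, or for a bounded ratio $\theta_n/\theta_1$. Finally, we do not know the complexity of computing the best priority fees in general networks.

\end{document}
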